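# On the Exponential Sample Cost of Robustness for Unitary Quantum Classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without an adversary, a quantum classifier generalizes from few examples whenever its embedding carries little information, however large its circuit. We show that this principle fails under attacks on the quantum state. Consider $n$-qubit classifiers that apply an arbitrary unitary and measure a fixed readout, facing a $p$-Schatten adversary that can shift the score by at most a small constant. The readout is $Z_1$ for $1<p\le\infty$ and $(Z_1+Z_2)/2$ for $p=1$. For every $p$, every $\delta>0$ and all large $n$, we construct an embedding whose Rademacher complexity on $m$ examples is at most $\sqrt{2/m}$, and tasks that such classifiers can solve robustly with margin $1/\mathrm{poly}(n)$. Every learner that outputs a classifier of this form needs $2^{(1-\delta)n}$ examples on one of these tasks. The construction also shows that the adversarial Rademacher complexity of observables of bounded operator norm can exceed the standard one by a factor $2^{n/2-o(n)}$. For $p=1$, this gap already occurs for angle embedding of a mixed initial state. The proofs make the optimal adversary locally decode a Reed–Muller code.

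## I. Introduction

**Context and Motivation:** Small perturbations of an input state can mislead a quantum classifier, and adversarial training is the usual defense [4]. How much data does robustness require?

Without attacks, the generalization error is controlled by the information that the embedding $\mathbf x\mapsto\rho(\mathbf x)$ retains about its input [3]. Neither the Hilbert space dimension $d_H=2^n$ nor the circuit size needs to enter.

Georgiou, Thomas, Jose and Simeone [1] sought an adversarial counterpart. They bound the adversarial Rademacher complexity (ARC) by the standard Rademacher complexity (RC) plus an excess term. Take observables of operator norm at most one, and a $p$-Schatten attack with budget

$$\epsilon=s\,d_H^{1/p-1}.\tag{1}$$

By Hölder's inequality, this attack changes the score by at most $s$. Theorems 3 and 4 of [1] give

$$\mathrm{ARC}\le \mathrm{RC}+\begin{cases}O(s\,d_H/\sqrt m)&\text{for every embedding},\\ s/\sqrt m&\text{if }\lambda_{\min}(\rho(\mathbf x))\ge\epsilon\text{ for all }\mathbf x.\end{cases}\tag{2}$$

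The two bounds differ exponentially in $n$. Reference [2] introduced the eigenvalue assumption, suggested that it is only a device of the proof, and left tighter bounds without it as an open problem.

**Research Questions:**

- Can the dimension be removed from the first bound in (2)?
- If it cannot, is uniform convergence to blame, or does every training method need more data?
- How do the answers depend on the attack and the readout?

**Technical Challenges:** If the perturbed state did not have to be positive, the attack would subtract the same amount from every margin. A lower bound must therefore exploit positivity, which [1] identifies as the main obstacle to proving one. It must also encode exponentially many bits in the adversarial margins while the clean scores remain simple. Finally, a bound for all learners must control every classifier that a learner might return.

**Main Contributions:** We study unitary classifiers $UOU^\dagger$, the form taken by quantum neural networks without ancillas [1, Remark 1].

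- Under every Schatten attack, robust learning of such classifiers can need exponentially many examples on tasks where clean learning needs a constant number (Theorem 1). The readouts are listed in Table I. The bound holds for every learner with output in the class, with any regularization and unlimited computation.
- For every $p$, the factor $d_H$ in (2) cannot be replaced by $d_H^{\beta}$ with $\beta<1/2$ (Theorem 2). For $p=1$, angle embedding of a mixed initial state already shows this (Proposition 1).
- Trace-norm attacks on a single-qubit readout are an exception. For the ramp loss they produce no excess term, whatever the embedding (Proposition 2).

| Attack | Classifiers | Without attack | Under attack |
|---|---|---|---|
| $1<p\le\infty$ | $UZ_1U^\dagger$ | $O(1)$ examples | $\ge2^{(1-\delta)n}$ examples |
| $p=1$ | $U\frac{Z_1+Z_2}{2}U^\dagger$ | $O(1)$ examples | $\ge2^{(1-\delta)n}$ examples |
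| $1\le p\le\infty$ | $\lVert A\rVert_\infty\le1$ | $\mathrm{RC}\le\sqrt{2/m}$ | $\mathrm{ARC}\ge d_H^{1/2-o(1)}/\sqrt m$ |

*Table I. Separations for the embeddings constructed here. The first two rows concern constant error on tasks with adversarial margin $1/\mathrm{poly}(n)$. The last concerns suitable datasets with $m\ge d_H$.*

**Related Works:** To our knowledge, the only earlier lower bound on the ARC for these attacks is $\mathrm{ARC}\ge\mathrm{RC}$, proved in [1] under the eigenvalue assumption. Classical $\ell_\infty$ attacks are known to cause gaps polynomial in the input dimension [6, 7].

Montasser, Hanneke and Srebro [8] designed classes that cannot be robustly learned by learners with output in the class. Learners without that restriction attain the usual VC rates [9]. Feldman [10] showed that empirical risk minimization can overfit convex losses. The counterexamples in [8, 10] design the class or the loss. Here the class, loss and attack are prescribed, and only the data can be designed.

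Briët, Dvir and Gopi [11] related locally decodable codes to failures of uniform convergence, and their idea motivates our construction. We also use the standard line decoder for Reed–Muller codes [12], computation by two reflections [13], Pauli commutation tests in the spirit of self-testing [14], and shorted operators [15]. Our contribution is to show that a Schatten-norm adversary carries out the decoding and the tests.

## II. Quantum Classifiers

An embedding assigns an $n$-qubit density matrix $\rho(\mathbf x)$ to each input. An observable $A$ gives the score $f_A(\mathbf x)=\mathrm{Tr}(A\rho(\mathbf x))$, whose sign predicts the label $y\in\{\pm1\}$. Write $X,Y,Z$ for the Pauli matrices. We consider

$$\mathcal A_\infty=\{A=A^\dagger:\|A\|_\infty\le1\},\qquad \mathcal A_{\rm U}=\{UOU^\dagger:U\text{ unitary}\}\subset\mathcal A_\infty .$$

The readout is $O=Z_1$ when $p>1$, and $O=(Z_1+Z_2)/2$ when $p=1$.

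The learner knows the embedding and receives $m$ independent examples $(\mathbf x_i,y_i)$. It thus has complete descriptions of the training states, and our lower bounds also apply to learners given only copies of them.

## III. Generalization Error: Learning-Theoretic Preliminaries

### A. Non-Adversarial Setting

For independent uniform signs $\sigma_i$, let

$$\mathrm{RC}=\mathbb E_\sigma\sup_{A\in\mathcal A_\infty}\frac1m\sum_i\sigma_if_A(\mathbf x_i).$$

All embeddings constructed below satisfy $\rho(\mathbf x)\preceq2I/d_H$, so they carry at most one bit of Holevo information. On every dataset,

$$\mathrm{RC}=\frac1m\mathbb E\Big\|\sum_i\sigma_i\rho(\mathbf x_i)\Big\|_1\le\frac1m\Big(d_H\sum_i\mathrm{Tr}\,\rho(\mathbf x_i)^2\Big)^{1/2}\le\sqrt{2/m}.\tag{3}$$

The ramp loss at margin $\gamma$ is $\phi_\gamma(t)=\min\{1,(1-t/\gamma)_+\}$. Suppose that some unitary classifier has $yf_A(\mathbf x)\ge s/2$ almost surely. By symmetrization and contraction, minimizing the empirical $\phi_{s/2}$ loss over $\mathcal A_{\rm U}$ gives expected clean error at most $(4/s)\sqrt{2/m}$.

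### B. Adversarial Setting

The *adversarial margin* is

$$h_A(\mathbf x,y)=\min\{y\,\mathrm{Tr}(A\rho'):\ \rho'\succeq0,\ \mathrm{Tr}\rho'=1,\ \|\rho'-\rho(\mathbf x)\|_p\le\epsilon\}.$$

For a non-increasing loss $\phi$, the adversarial loss of [1] equals $\phi(h_A)$. The *robust error* under a distribution $\mathsf P$ is $\mathsf P[h_A\le0]$. The ARC is defined like the RC, with $h_A(\mathbf x_i,y_i)$ replacing $f_A(\mathbf x_i)$.

## IV. Lower Bounds for Binary Classifiers

### A. Sample Complexity

**Theorem 1.** *Fix $p\in[1,\infty]$ and $0<s\le1/20$, and use the budget (1). There is $c_{p,s}>0$ with the following property. Let $q\ge4$ be a power of two, let $\ell\ge1$, and take*

$$n\ge\ell\log_2q+4,\qquad 1\le N\le\binom{\ell+q-2}{\ell},\qquad\gamma=c_{p,s}\,q^{-36}.$$

*Then there are an $n$-qubit embedding with $\rho(\mathbf x)\preceq2I/d_H$ and a finite family of distributions $\mathsf P_F$, with equiprobable labels, such that:*

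1. *For each $F$, some $A_F\in\mathcal A_{\rm U}$ has adversarial margin at least $\gamma$, and clean margin at least $s/2$, on the whole support of $\mathsf P_F$.*
2. *Every possibly randomized learner that maps $m\le N/2$ examples to an element of $\mathcal A_{\rm U}$ has expected robust error at least $1/30$ under some $\mathsf P_F$.*

*Proof.* See Appendices A–D. ∎

Take $\ell=\lfloor(n-4)/\log_2q\rfloor$ and the largest permitted $N$, which is at least $(q/\ell)^\ell$ for $\ell\ge2$. Three choices of $q$ are of interest as $n$ grows.

- If $q=\Theta(n^{2/\delta})$, then $\gamma=n^{-O(1/\delta)}$ and $N/2\ge2^{(1-\delta)n}$.
- If $\log_2q=\lceil\sqrt n\rceil$, then $\gamma=d_H^{-o(1)}$ and $N=d_H^{1-o(1)}$.
- If $q$ is constant, then $\gamma$ is constant and $N=\Omega(n^{q-2})$.

In each case, clean learning of the same tasks takes a number of examples independent of $n$, by Section III A.

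*Remark 1:* The observables $A_F$ can be implemented with $N\,\mathrm{poly}(n)$ gates, using work qubits that are restored afterwards. Indeed, their only $F$-dependent part is a phase given by a polynomial with $N$ monomials. Without attacks, either a small circuit [5] or an uninformative embedding [3] ensures generalization. Under attack, the sample size can be proportional to the circuit size, up to $\mathrm{poly}(n)$, even for a one-bit embedding.

*Remark 2:* Theorem 1 needs its restriction on the learner's output. An ancilla protected from the adversary allows general observables in $\mathcal A_\infty$, and these can escape the construction (see the end of Appendix C). The next theorem states what we prove for that larger class.

### B. Adversarial Rademacher Complexity

**Theorem 2.** *For the embedding of Theorem 1 and every $m$, some dataset of size $m$ satisfies*

$$\mathrm{ARC}\ge\frac\gamma2\min\{1,\sqrt{N/m}\},\qquad\mathrm{RC}\le\sqrt{2/m}.$$

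*Moreover, for every sample of size $m\le N/2$ from any $\mathsf P_F$, some minimizer of the empirical adversarial $\phi_\gamma$ loss over $\mathcal A_\infty$ has training loss zero and robust error at least $1/12$.*

*Proof.* See Appendix B. ∎

The second choice of $q$ gives $\mathrm{ARC}\ge d_H^{1/2-o(1)}/\sqrt m$ for $m\ge d_H$. A power of the dimension is therefore necessary in (2).

For $p=\infty$, our states satisfy $\lambda_{\min}(\rho(\mathbf x))\ge(1-q^{-12})\epsilon$. Both theorems thus hold arbitrarily close to the eigenvalue assumption.

### C. Impact of the Embedding and the Readout

The embedding of Theorem 1 is built for the proof. A large ARC, however, arises from one layer of rotations $U(\mathbf x)=\bigotimes_je^{-ix_jY}$ applied to a uniformly random bit string of even parity.

**Proposition 1.** *Let $\rho(\mathbf x)=U(\mathbf x)(I+Z^{\otimes n})U(\mathbf x)^\dagger/d_H$. Fix $p=1$ and $0<\epsilon<1$. For every $m\ge d_H$, some dataset has $\mathrm{ARC}\ge d_H^{1/2-o(1)}/\sqrt m$ as $n\to\infty$, while (3) holds.*

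The following identity explains why Theorem 1 uses two readout qubits when $p=1$.

**Proposition 2.** *Let $p=1$ and $A=UZ_1U^\dagger$. For every embedding and every $\epsilon\ge0$,*

$$\big(h_A(\mathbf x,y)\big)_+=\big(yf_A(\mathbf x)-\epsilon\big)_+ .$$

*Hence the adversarial $\phi_\gamma$ losses of these classifiers have Rademacher complexity at most $\mathrm{RC}/\gamma$.*

*Proofs.* See Appendix E. ∎

## V. Sketch of Proof of Theorem 1

We store the values of a low-degree polynomial $F$ as signs inside the observable. An input $u$ specifies a permutation whose cycles run along the lines through $u$. By local decoding, the product of the signs around every cycle equals one bit of $F(u)$. That bit determines whether an eigenspace of the observable meets an eigenspace of the state.

The clean score is almost insensitive to this intersection. The adversary is sensitive to it, because positivity limits the weight that can be removed from the top eigenspace of the observable. We can therefore build examples on which robustness requires a prescribed bit at $u$.

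A learner might look for an observable that meets both possible requirements at once. Further examples prevent this. They force any robust unitary classifier to be close to one that stores a table of signs, and no table can give most cycles both signs. The learner must then predict $N$ independent bits, of which each example reveals at most one.

## VI. Conclusion and Future Works

For unitary quantum classifiers, an embedding that makes clean learning easy does not ensure that robust learning is feasible. The cost can be exponential in the number of qubits under every Schatten attack.

Two quantitative questions remain open. The optimal exponent of $d_H$ in (2) lies between $1/2$ and $1$. Also, our exponential bound uses an inverse-polynomial margin, whose exponent we have not optimized. At constant margin we obtain only polynomial bounds, of degree growing as the margin decreases.

## Appendix A: Preliminary Definitions and Results

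We write $\mathrm{tr}$ for the trace divided by the dimension, and $|B|_r=(\mathrm{tr}|B|^r)^{1/r}$. A *reflection* is a Hermitian unitary. In $|\cdot|_2$, a nearest reflection to a Hermitian matrix is its sign. A nearest projector of a given rank is the projector onto its top eigenvectors.

Set $\xi=c_0q^{-12}$ and $\gamma=c_1\xi^3$, where $c_0,c_1\in(0,1)$ are sufficiently small in terms of $p,s$. Constants in $O(\cdot)$ depend only on $p,s$.

**The code.** Let $\alpha$ generate $\mathbb F_q^\times$, and let $\chi:\mathbb F_q\to\{\pm1\}$ be a nontrivial additive character. Fix $N$ monomials in $\ell$ variables, of total degree at most $q-2$, and let $F$ range over their span.

These monomials are linearly independent as functions. So there is a set $\mathcal U\subset\mathbb F_q^\ell$ of $N$ points on which evaluation is a bijection onto $\mathbb F_q^N$. For uniform $F$, the signs $\chi(F(u))$, $u\in\mathcal U$, are independent and uniform.

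Let $E=\mathbb F_q^\ell\times\{0,1\}^{n'}$, where $n'\ge1$ is chosen to give $n$ qubits in Appendix B. Put $k=|E|$ and $\mathcal G=\mathbb C^2\otimes\mathbb C^E$. For $\varphi:E\to\{\pm1\}$, let $D_\varphi$ be the associated diagonal matrix. Define

$$\varphi_F(v,j)=(-1)^{j_1}\chi(F(v)),\qquad T_u|v,j\rangle=(-1)^{j_1}|u+\alpha(v-u),j\rangle,$$

$$H_{\varphi,u}=\tfrac12(D_\varphi T_u+T_u^\dagger D_\varphi).$$

The function $\varphi_F$ takes each sign equally often. Let $\omega_b(\varphi,u)$ be the fraction of eigenvalues of $H_{\varphi,u}$ equal to $b\in\{\pm1\}$.

**Lemma 1.** *Every eigenvalue of $H_{\varphi,u}$ other than $\pm1$ has modulus at most $1-q^{-2}$. Also, $\omega_++\omega_-=\omega$ for a number $\omega\ge1/q$ depending only on $q,\ell$. If $\varphi=\varphi_F$ and $b=\chi(F(u))$, then $\omega_b=\omega$ and $\mathrm{tr}H_{\varphi,u}=bq^{-\ell}$.*

*Proof.* The signed permutation $D_\varphi T_u$ has fixed points at $v=u$, and all its other cycles have length $q-1$. On a cycle of length $L$ with sign product $b'$, its eigenvalues are the $L$-th roots of $b'$. As $L$ is odd, the only real one is $b'$. The others have real part of modulus at most $\cos(\pi/(q-1))\le1-q^{-2}$. Take $\omega$ to be the number of cycles divided by $k$.

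Since $\sum_{t\in\mathbb F_q}t^i=0$ for $0\le i\le q-2$, and the characteristic is two,

$$\sum_{t\ne0}F(u+tv)=F(u).$$

For $\varphi_F$, every cycle therefore has sign product $\chi(F(u))$. Only the fixed points contribute to the trace. ∎

Identify $E$ with bit strings, and let $Z^c$ denote the diagonal Pauli operators on $\mathbb C^E$.

**Lemma 2.** *If $|[Q,I\otimes Z^c]|_2\le\eta$ for more than half of the nonzero $c$, then $Q$ is within $2\eta$ in $|\cdot|_2$ of its block-diagonal part with respect to $E$.*

*Proof.* Including $c=0$, more than half of all strings satisfy the bound. Every string is thus a sum of two such strings, and satisfies the bound with $2\eta$. Averaging the conjugations by all $I\otimes Z^c$ gives the block-diagonal part. ∎

## Appendix B: Proofs of Theorems 1 and 2

### 1. Tests

Decompose the Hilbert space as $\mathcal S_+\oplus\mathcal G\oplus\mathcal S_0\oplus\mathcal S_-$, with projectors $S_+,S_0,S_-$ onto the auxiliary summands. For a traceless reflection $Q$ on $\mathcal G$, write $\Pi_Q=(I+Q)/2$. Define $A_Q\in\mathcal A_{\rm U}$ and a traceless operator $\Gamma$ as follows.

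| | Dimensions | $A_Q$ | $\Gamma$ |
|---|---|---|---|
| $p>1$ | $k,2k,0,k$ | $I\oplus Q\oplus(-I)$ | $2I\oplus0\oplus(-2I)$ |
| $p=1$ | $k,2k,3k,2k$ | $I\oplus\Pi_Q\oplus0\oplus(-I)$ | $\frac87\big(2I\oplus I\oplus0\oplus(-2I)\big)$ |

In both cases $\mathrm{tr}(A_Q\Gamma)=1$. For any $A\in\mathcal A_{\rm U}$, let $\Pi$ be the projector onto its $+1$ eigenspace, which has rank $2k$. Then

$$1-\mathrm{tr}(A\Gamma)\ge\mathrm{tr}\big((I-\Pi)S_+\big)+\mathrm{tr}\big(\Pi(S_0+S_-)\big)\ge0.\tag{4}$$

For $p>1$, substitute $A=2\Pi-I$. For $p=1$, the $-1$ eigenspace contributes at most $4k$ to $\frac78\mathrm{Tr}(A\Gamma)$. The $+1$ eigenspace contributes $3k-\mathrm{Tr}((I-\Pi)S_+)-\mathrm{Tr}(\Pi S_0)-3\mathrm{Tr}(\Pi S_-)$.

Write states as $R/d_H$. Let the *damage* $\Delta(A,R)$ be the largest decrease in the score that an attack can cause. By (1), $\Delta\le s$. Equality holds if $A\in\mathcal A_{\rm U}$ and $R\succeq2sI$, through the attack $R\mapsto R-sA/\mathrm{tr}A^2$.

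Given $0\preceq R\preceq2I$ with $\mathrm{tr}R=1$, and $s/2\le\lambda\le s+\gamma$, the *test* $(R,\lambda)$ consists of two examples. The first is $R/d_H$ with label $+1$. The second is $R^-/d_H$ with label $-1$, where

$$R^-=\tfrac12(I+R)-\nu\Gamma,\qquad\nu=s+\gamma+\lambda/2 .$$

Since $\nu\le2s\le1/10$ and $\|\Gamma\|_\infty\le16/7$, we have $2sI\preceq R^-\preceq2I$. The two adversarial margins of $A\in\mathcal A_{\rm U}$ are therefore

$$\mathrm{tr}(AR)-\Delta(A,R)\quad\text{and}\quad\gamma-\nu\big(1-\mathrm{tr}(A\Gamma)\big)-\tfrac12\big(\mathrm{tr}(AR)-\lambda\big).$$

We say that $A_Q$ *meets* the test if $\mathrm{tr}(A_QR)=\lambda$ and $\Delta(A_Q,R)\le\lambda-\gamma$. Both adversarial margins are then at least $\gamma$, and both clean margins are at least $s/2$.

We say that $A$ *passes* the test if both adversarial margins exceed $-\gamma$. By (4), passing implies

$$\mathrm{tr}(AR)<\lambda+4\gamma,\qquad\Delta(A,R)<\lambda+5\gamma.\tag{5}$$

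The *anchor test* is $(I+(s+\gamma)\Gamma,\ s+\gamma)$. Every $A_Q$ meets it.

**Lemma 3.** *If $A\in\mathcal A_{\rm U}$ passes the anchor test, then some traceless reflection $Q$ on $\mathcal G$ satisfies $|\Pi-S_+-\Pi_Q|_2=O(\sqrt\gamma)$.*

*Proof.* The positive example gives $1-\mathrm{tr}(A\Gamma)<2\gamma/s$. By (4), $\Pi$ is within $O(\sqrt\gamma)$ of $S_++B$, where $B$ is its $\mathcal G$-block. Let $\Pi_Q$ project onto the top $k$ eigenvectors of $B$. Then $S_++\Pi_Q$ is a nearest rank-$2k$ projector to $S_++B$, and the triangle inequality applies. ∎

Appendices C and D prove the following statement for $p>1$ and $p=1$, respectively.

**Lemma 4.** *There are at most five fixed tests, two parity tests for each $c\ne0$, decoding tests indexed by $(u,b)\in\mathcal U\times\{\pm1\}$, and observables $A_F$ of the form $A_Q$, with the following properties. The tests do not depend on $F$.*

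1. *$A_F$ meets all fixed and parity tests, and every decoding test $(u,\chi(F(u)))$.*
2. *Suppose that $A\in\mathcal A_{\rm U}$ passes all fixed tests, and both parity tests for more than half of the nonzero $c$. Then there is no $u$ for which it passes both $(u,+1)$ and $(u,-1)$.*

### 2. Proof of Theorem 1

An input names a test and one of its two examples, and is embedded as the corresponding state. To sample from $\mathsf P_F$, first choose uniformly among three groups: the fixed tests, the parity tests, and the decoding tests $(u,\chi(F(u)))$. Then choose a uniform test in that group and a uniform example of that test. Part 1 follows from Lemma 4.

For part 2, draw $F$ uniformly, and condition on the sample and the output $A$. A failed test contains an example with adversarial margin at most $-\gamma$. There are three cases.

- If $A$ fails a fixed test, its robust error is at least $\frac13\cdot\frac15\cdot\frac12=\frac1{30}$.
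- If it fails a parity test for at least half of the nonzero $c$, its robust error is at least $\frac13\cdot\frac14\cdot\frac12=\frac1{24}$.
- Otherwise, it fails a decoding test at every $u$. At least half of $\mathcal U$ is absent from the sample, and the signs there remain uniform. The conditional expected robust error is at least $\frac13\cdot\frac12\cdot\frac12\cdot\frac12=\frac1{24}$.

The average over $F$ is at least $1/30$, so the bound holds for some $F$. ∎

### 3. Proof of Theorem 2

In both constructions below, the margins of $A_F$ on the test $(u,+1)$ depend only on $\chi(F(u))$. To see this, conjugate $\mathcal G$ by $I\oplus D_{\varphi_F}$. The observable then acts trivially on the factor $\mathbb C^E$, and $T_u$ is replaced by $D_{\varphi_F}T_u$. The spectrum of this unitary is determined by $\chi(F(u))$.

By Lemma 4, one example of this test therefore has margin at least $\gamma$ whenever $\chi(F(u))=1$, and at most $-\gamma$ whenever $\chi(F(u))=-1$. Spread the dataset evenly over these $N$ examples, with multiplicities $m_u$. Their signs can be chosen freely, so Khintchine's inequality gives

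$$\mathrm{ARC}\ge\frac\gamma m\sum_u\mathbb E\Big|\sum_{i=1}^{m_u}\sigma_i\Big|\ge\frac\gamma m\sum_u\sqrt{m_u/2}\ge\frac\gamma2\min\{1,\sqrt{N/m}\}.\tag{6}$$

For the second claim, choose $F'$ whose signs agree with those of $F$ at the sampled points of $\mathcal U$ and disagree at the others. Then $A_{F'}$ has zero training loss and fails every unseen decoding test of $\mathsf P_F$. Its robust error is at least $1/12$. ∎

## Appendix C: Proof of Lemma 4 for $1<p\le\infty$

### 1. The damage measures an intersection

Put $\kappa=s\xi/4$, $a=s-\kappa$ and $\mu=1-a$. For $0\le w\le1/2$ and $g\ge a$, set $a'=(g-wa)/(1-w)$. Let $\Phi(g,w)$ be the $L^p$ norm of a variable that takes the values $a,a',g$ with probabilities $w/2,(1-w)/2,1/2$.

This norm is strictly increasing in $g$, with $\Phi(a,w)=a$ and $\Phi(s,w)\ge s$. Define $G(w)\in(a,s]$ by $\Phi(G(w),w)=s$. At this solution, $s\le a'\le s+\kappa$.

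For $p=\infty$ we have $G(w)=s-w\kappa$. For $1<p<\infty$, implicit differentiation gives

$$-G'(w)=\frac{a^p-a'^p+pa'^{p-1}(a'-a)}{p\,\big(a'^{p-1}+G(w)^{p-1}\big)}.$$

The numerator is $\Omega(\kappa^2)$ by Taylor's theorem, since $p>1$ and $a'-a\ge\kappa$. For small enough $c_1$, it follows in both cases that

$$G(w')\ge G(w)+6\gamma\quad\text{whenever }0\le w'\le w-\xi.\tag{7}$$

**Lemma 5.** *Suppose that $R$ has eigenvalue $a$ on a subspace $V$, with projector $\Pi_V$, and is at least $2s$ on $V^\perp$. Let $A\in\mathcal A_{\rm U}$ and $w\le1/2$.*

1. *If $V\cap\mathrm{ran}\,\Pi$ contains a subspace of dimension $2kw>0$, then $\Delta(A,R)\le G(w)$.*
2. *If exactly $2kw$ eigenvalues of $\Pi\Pi_V\Pi$ exceed $1-\xi$, then $\Delta(A,R)\ge G(w)$.*

*Proof.* For part 1, consider an attack $R\mapsto R'$ with damage $g\ge a$. Let $t_1,t_2,-t_3$ be the average diagonal entries of $R-R'$ on the given subspace, on its complement in $\mathrm{ran}\,\Pi$, and on $\ker\Pi$.

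Positivity gives $t_1\le a$. Trace preservation gives $g=t_3=wt_1+(1-w)t_2$. Thus $(t_1,t_2)$ has the same weighted mean as $(a,a')$, and $t_1\le a\le a'\le t_2$. Averaging over unitaries on the three subspaces cannot increase a Schatten norm. By convexity, $s\ge|R-R'|_p\ge\Phi(g,w)$, so $g\le G(w)$.

For part 2, let $\Pi_1$ be the spectral projector of the stated eigenvalues. Take $g=G(w)$ and $C=a\Pi_1+a'(\Pi-\Pi_1)$. Since $R^{-1}\preceq(I+\Pi_V)/(2a)$,

$$C^{1/2}R^{-1}C^{1/2}\preceq\Pi_1+\frac{a'}a(1-\xi/2)(\Pi-\Pi_1)\preceq I.$$

The last step uses $(s+\kappa)(1-\xi/2)\le s-\kappa$. Hence $C\preceq R$, and $R'=R-C+g(I-\Pi)$ is positive. It has $\mathrm{tr}R'=1$, $|R-R'|_p=s$ and damage $g$. ∎

### 2. The tests

For a traceless reflection $P$ on $\mathcal G$, and numbers $t\in[0,5/8]$ and $w\in(0,1/2]$, define a test by

$$\lambda=G(w)+\gamma,\qquad r=\mu t+2\lambda,\qquad R=(1+r)I\oplus(I-\mu P)\oplus(1-r)I.$$

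Here $0<r<4/5$, so Lemma 5 applies with $V$ the $+1$ eigenspace of $P$. Moreover,

$$\mathrm{tr}(A_QR)=\lambda+\tfrac\mu2\big(t-\mathrm{tr}(QP)\big).\tag{8}$$

So $A_Q$ meets the test if $\mathrm{tr}(QP)=t$ and the common $+1$ eigenspace of $P,Q$ has dimension $2kw$.

Let $B_\pm=(Z\pm X)/\sqrt2$, with unit $+1$ eigenvectors $\psi_\pm$. Set

$$Q_\varphi=\bigoplus_{e\in E}B_{\varphi(e)}=\frac1{\sqrt2}\begin{pmatrix}I&D_\varphi\\D_\varphi&-I\end{pmatrix},\qquad P_{u,b}=\frac1{\sqrt2}\begin{pmatrix}I&bT_u^\dagger\\bT_u&-I\end{pmatrix}.$$

We use the anchor test, as a fixed test, together with the following.

| Type | $P$ | $t$ | $w$ |
|---|---|---|---|
| Fixed | $B_\pm\otimes I$ | $1/2$ | $1/4$ |
| Parity | $\pm I\otimes Z^c$ | $0$ | $1/4$ |
| Decoding | $P_{u,b}$ | $(1+q^{-\ell})/2$ | $\omega/2$ |

The isometry $Jz=(\cos\frac\pi8\,z,\ b\sin\frac\pi8\,T_uz)$ maps onto the $+1$ eigenspace of $P_{u,b}$, and

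$$J^\dagger Q_\varphi J=\tfrac12(I+bH_{\varphi,u}).\tag{9}$$

Take $A_F=A_{Q_{\varphi_F}}$. It meets the fixed tests because $\varphi_F$ is balanced, and the parity tests because each block $B_\pm$ is traceless. It meets the required decoding tests by (9) and Lemma 1. This proves part 1.

### 3. Classifiers that pass the tests

Let $A$ be as in part 2, and take $Q$ from Lemma 3.

If $A$ passes a test $(P,t,w)$, then (5), (7) and Lemma 5 show that more than $2k(w-\xi)$ eigenvalues of $\Pi\Pi_V\Pi$ exceed $1-\xi$. The same holds for $\Pi_V\Pi\Pi_V$. Let $M\preceq\Pi_V$ be the corresponding spectral projector, viewed on $\mathcal G$. Using (5), (8) and $\sqrt\gamma\le\xi$, we obtain

$$\mathrm{tr}M\ge w-\xi,\qquad\mathrm{tr}\big(M(I-Q)\big)=O(\xi),\qquad\mathrm{tr}(QP)\ge t-O(\xi).\tag{10}$$

***Step 1: Block-diagonal form.*** Suppose that both parity tests for $c$ are passed. The sum $M$ of their two projectors is a projector commuting with $I\otimes Z^c$, and

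$$|\Pi_Q-M|_2^2=\tfrac12-\mathrm{tr}M+\mathrm{tr}\big(M(I-Q)\big)=O(\xi).$$

Apply Lemma 2 and take the sign of the block-diagonal part. This gives a reflection $Q'=\bigoplus_eQ_e$ with $|Q-Q'|_2=O(\sqrt\xi)$.

***Step 2: A table of signs.*** The projectors of the two fixed tests have the form $|\psi_\pm\rangle\langle\psi_\pm|\otimes K_\pm$. Let $k_\pm(e)\in[0,1]$ be the diagonal entries of $K_\pm$, and put $d_\pm(e)=1-\langle\psi_\pm|Q_e|\psi_\pm\rangle$. By (10) and $\mathrm{tr}Q=0$, averaging over $e$ gives

$$\mathbb E_e\Big[1+\mathrm{tr}Q_e-\sum_\pm k_\pm(1-4d_\pm)\Big]\le O(\sqrt\xi).\tag{11}$$

The bracket is nonnegative if $Q_e=\pm I$.

Otherwise $Q_e$ is traceless. The numbers $x_\pm=\mathrm{tr}(Q_eB_\pm)=1-d_\pm$ then satisfy $x_+^2+x_-^2\le1$, so $\max(d_+,d_-)>1/4$. With $d=\min(d_+,d_-)$, the bracket is at least $\min(1,4d)\ge d/2$. Set $d=0$ on the blocks $\pm I$. Then (11) gives $\mathbb E_ed=O(\sqrt\xi)$.

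On a traceless block, $x_++x_-\le1+\sqrt{2d}$. The blocks $\pm I$ have $\mathrm{tr}(Q_eB_\pm)=0$. The last inequality in (10) therefore yields

$$1-O(\sqrt\xi)\le\Pr_e[Q_e\text{ is traceless}]+O(\xi^{1/4}).$$

Each traceless block is within $\sqrt{2d}$ of $B_+$ or $B_-$ in operator norm. Hence $|Q-Q_\varphi|_1=O(\xi^{1/4})$ for some $\varphi$.

***Step 3: At most one decoded sign.*** Suppose that $A$ passes $(u,b)$, and write the projector of this test as $M=JKJ^\dagger$. By (9), (10) and Step 2,

$$\mathrm{tr}K\ge\omega-2\xi,\qquad\mathrm{tr}\big(K(I-bH_{\varphi,u})\big)=O(\xi^{1/4}).$$

The spectral gap in Lemma 1 now gives

$$\omega_b(\varphi,u)\ge\omega-O(q^2\xi^{1/4})=\omega-O(c_0^{1/4}/q)>\omega/2$$

for small enough $c_0$. This cannot hold for both signs $b$. ∎

To justify Remark 2, consider $I\oplus(Z\otimes I)/\sqrt2\oplus(-I)$, which lies outside $\mathcal A_{\rm U}$. Its clean margins on all tests are at least $s-O(\xi+q^{-\ell})$. By Hölder's inequality, it suffers damage at most a fixed fraction of $s$, strictly below one. For large $q$ it is thus robust on every task of this appendix.

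## Appendix D: Proof of Lemma 4 for $p=1$

### 1. The damage measures a shorted operator

Now $\epsilon=s$. Put $a=sq^{-3}$ and $\mu=1-a$.

If $W\preceq A$ has spectrum in $[-1,1-\zeta]$, then every attacked state satisfies $\mathrm{Tr}(A\rho')\ge\mathrm{Tr}(W\rho')\ge\mathrm{tr}(WR)-\epsilon(2-\zeta)/2$. Therefore

$$\Delta(A,R)\le\epsilon-\epsilon\zeta/2+\mathrm{tr}\big((A-W)R\big).\tag{12}$$

For $aI\preceq R\preceq2I$, let $\Sigma=(\Pi R^{-1}\Pi)^{-1}$, with the inverse taken on $\mathrm{ran}\,\Pi$. This is the shorted operator [15]. It satisfies $\Sigma\preceq R$, because $R^{-1/2}\Sigma R^{-1/2}$ is a projector. We can also write

$$\Sigma=(\Pi R^{-1}\Pi+I-\Pi)^{-1}-(I-\Pi),$$

where the inverted operator is at least $I/2$. Replacing $\Pi$ by another projector $\Pi'$ thus changes $\mathrm{tr}\Sigma$ by

$$O\big(|\Pi-\Pi'|_2/a\big).\tag{13}$$

**Lemma 6.** *Let $aI\preceq R\preceq2I$ be block diagonal in the decomposition of Appendix B, and let $A\in\mathcal A_{\rm U}$.*

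1. *If $\mathrm{tr}\Sigma\ge s/2$, then $\Delta(A,R)=s$.*
2. *If $A=A_Q$ and $\mathrm{tr}\Sigma\le s/2-\xi$, then $\Delta(A,R)\le s-6\gamma$.*

*Proof.* For part 1, remove from the state a multiple of $\Sigma$ with trace $s/2$. Place this weight on a $-1$ eigenvector of $A$.

For part 2, let $L=R^{-1}\Sigma^2R^{-1}\succeq0$. Then $\Pi L\Pi=\Pi$, $\mathrm{tr}(LR)=\mathrm{tr}\Sigma$, and $\|L\|_\infty\le\Lambda:=4/a^2$. Take $W=A-\beta L$ with $\beta=\xi/(2\Lambda^2)$.

The operator $L$ is supported on $\mathcal S_+\oplus\mathcal G$, where $A\succeq0$. Hence $W\succeq-I$. For a unit vector $v$ with $z=\|(I-\Pi)v\|$,

$$\langle v|W|v\rangle\le(1-\beta)(1-z^2)+2\beta\Lambda z\le1-\beta+2\beta^2\Lambda^2 .$$

By (12), $\Delta\le s-\beta\xi+\beta^2\Lambda^2=s-\xi^2a^4/64$. Since $a^4\ge s^4\xi$, the claim follows for small enough $c_1$. ∎

### 2. The tests

For a traceless reflection $P$ on $\mathcal G$, and numbers $t\in[0,1/4]$ and $\theta\in[0,s/2]$, put $\lambda=s-5\gamma$ and

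$$R=r_+I\oplus(I-\mu P)\oplus r_0I\oplus r_-I,$$

$$r_+=4s-\theta-8\xi,\qquad r_-=\frac{r_++1-\mu t-8\lambda}2,\qquad r_0=\frac{6-r_+-2r_-}3 .$$

Then $\mathrm{tr}R=1$ and $aI\preceq R\preceq2I$.

Given $Q$, let $H$ be the compression of $P$ to $\mathrm{ran}\,\Pi_Q$, and define

$$\Theta(Q,P)=(1-\mu^2)\,\mathrm{tr}\,(I+\mu H)^{-1}.$$

Since $(I-\mu P)^{-1}=(I+\mu P)/(1-\mu^2)$, the observable $A_Q$ satisfies

$$\mathrm{tr}(A_QR)=\lambda+\frac\mu8(t-\mathrm{tr}H),\qquad\mathrm{tr}\Sigma=\frac s2-\xi+\frac{\Theta(Q,P)-\theta}8.\tag{14}$$

By Lemma 6, it meets the test if $\mathrm{tr}H=t$ and $\Theta(Q,P)\le\theta$.

In this appendix, set

$$Q_\varphi=X\otimes D_\varphi,\qquad P_{u,b}=b\begin{pmatrix}0&T_u^\dagger\\T_u&0\end{pmatrix}.$$

We use the anchor test together with the following.

| Type | $P$ | $t$ | $\theta$ |
|---|---|---|---|
| Fixed | $\pm Z\otimes I,\ \pm Y\otimes I$ | $0$ | $1-\mu^2$ |
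| Parity | $\pm Y\otimes Z^c$ | $0$ | $1-\mu^2$ |
| Decoding | $P_{u,b}$ | $q^{-\ell}$ | $2s/q$ |

Take $A_F=A_{Q_{\varphi_F}}$. In the first two rows, $P$ anticommutes with $Q_\varphi$, so $H=0$. In the last row, $H$ is unitarily equivalent to $bH_{\varphi,u}$. For $\varphi=\varphi_F$ and $b=\chi(F(u))$, Lemma 1 gives $\mathrm{tr}H=q^{-\ell}$ and $I+\mu H\succeq q^{-2}I$. Hence $\Theta\le2aq^2=\theta$. This proves part 1.

### 3. Classifiers that pass the tests

Let $A$ be as in part 2, and take $Q$ from Lemma 3. If $A$ passes a test, then $\Delta(A,R)<s$ by (5). Lemma 6 gives $\mathrm{tr}\Sigma<s/2$. By (13), (14) and $\sqrt\gamma/a=O(\xi)$,

$$\Theta(Q,P)\le\theta+O(\xi).\tag{15}$$

Suppose that the tests for both $P$ and $-P$ in the first two rows are passed. We have

$$\Theta(Q,P)+\Theta(Q,-P)\ge2(1-\mu^2)(1+\mu^2\mathrm{tr}H^2),$$

so (15) gives $\mathrm{tr}H^2=O(\xi/a)$. In the eigenbasis of $Q$, the two diagonal blocks of the reflection $P$ have equal Hilbert–Schmidt norms. Thus $|PQ+QP|_2=O(\sqrt{\xi/a})$.

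It follows that $Q$ commutes with $I\otimes Z^c$, up to an error of this order, for more than half of the nonzero $c$. Apply Lemma 2, and then project onto the matrices that anticommute with $Z\otimes I$ and $Y\otimes I$. The result is $X\otimes D$ with $D$ real and diagonal. Taking signs gives $\varphi$ with $|Q-Q_\varphi|_2=O(\sqrt{\xi/a})$.

If $A$ also passes $(u,b)$, then (13)–(15) yield

$$\omega_{-b}(\varphi,u)\le\Theta(Q_\varphi,P_{u,b})\le\frac{2s}q+O(\xi^{1/2}a^{-3/2})<\frac1{2q}\le\frac\omega2$$

for small enough $c_0$. The first inequality keeps only the eigenvalues $-1$ of $bH_{\varphi,u}$. By Lemma 1, this cannot hold for both signs $b$. ∎

## Appendix E: Proofs of Propositions 1 and 2

### 1. Angle embedding

In the joint eigenbasis $|z\rangle$, $z\in\{\pm1\}^n$, of the operators $Y_j$,

$$U(\mathbf x)Z^{\otimes n}U(\mathbf x)^\dagger|z\rangle=e^{2i\langle\mathbf x,z\rangle}|-z\rangle.$$

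For $c\in\{0,1\}^{n-1}$, choose $x_j=\pi c_j/4$ for $j<n$, and $x_n=-\sum_{j<n}x_j$. In the variables $z_n$ and $(z_jz_n)_{j<n}$, the operator becomes $X\otimes Z^c$. Hadamard gates turn $Z^c$ into translation by $c$.

Take $\log_2q=\lceil\sqrt n\rceil$, $\ell=\lfloor(n-4)/\log_2q\rfloor-1$, and $N=\binom{\ell+q-2}{\ell}=d_H^{1-o(1)}$. Use the code of Appendix A without the index $j$; Lemma 1 still holds.

The map $T_u$ is a fixed dilation followed by translation by $(1+\alpha)u$. After a further fixed change of basis, each $u$ therefore has an input whose state is uniform on the $+1$ eigenspace of $P\otimes I$. Here $P=P_{u,+1}$ is as in Appendix D, and the identity factor indexes at least $8q$ blocks.

Let $Q=X\otimes D_{\varphi_F}$. Define $A$ to equal $(I+Q)/2$ on a quarter of the blocks, $I$ on a fraction

$$\beta\in\Big[\frac\epsilon2-\frac1{4q},\ \frac\epsilon2-\frac1{8q}\Big]$$

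of them, and $-I$ on the rest. This is possible for large $n$. Give every input the label $+1$.

If $\chi(F(u))=1$, Lemma 1 shows that the state has weight at least $\beta+1/(4q)\ge\epsilon/2$ on the common $+1$ eigenspace of $A$ and $P\otimes I$. Moving weight $\epsilon/2$ from there to a $-I$ block causes damage $\epsilon$.

If $\chi(F(u))=-1$, Lemma 1 gives

$$\|(P+Q)/2\|_\infty=\|(I+D_{\varphi_F}T_u)/2\|_\infty\le1-\zeta,\qquad\zeta=q^{-2}/4.$$

Form $W\preceq A$ by replacing $(I+Q)/2$ with $(P+Q)/2$, and $I$ with $(1-\zeta)I$. The first replacement leaves the score unchanged, because the state is supported where $P=1$. By (12), the damage is at most $\epsilon-\zeta(\epsilon/2-\beta)\le\epsilon-q^{-3}/32$.

The clean scores in the two cases differ by only $q^{-\ell}/4$. For large $n$, the adversarial margins thus lie on prescribed sides of a fixed threshold, at distance $\Omega(q^{-3})$ from it. Subtracting this threshold does not change the ARC, so the argument for (6) proves Proposition 1. ∎

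### 2. Single-qubit readout

Write $yA=2\Pi-I$, $\rho=\rho(\mathbf x)$ and $r=\mathrm{Tr}(\Pi\rho)$. Suppose first that $yf_A\ge\epsilon$, so that $r'=r-\epsilon/2\ge1/2$. Let

$$K=\sqrt{r'/r}\;\Pi+\sqrt{r/r'}\;(I-\Pi).$$

Then $K\rho K$ has the same off-diagonal blocks as $\rho$, and its trace is $r'+r(1-r)/r'\le1$. Add the missing weight inside $\ker\Pi$ to obtain a state $\rho'$.

The difference $\rho'-\rho$ is block diagonal. It is negative semidefinite on $\mathrm{ran}\,\Pi$ and positive semidefinite on $\ker\Pi$, with traces $-\epsilon/2$ and $\epsilon/2$. This attack attains the Hölder bound, so $h_A=yf_A-\epsilon$.

If $0\le yf_A<\epsilon$, the same attack with budget $yf_A$ gives $h_A\le0$. If $yf_A<0$, no attack is needed. Finally, $\phi_\gamma(h_A)=\phi_\gamma(yf_A-\epsilon)$, and the contraction inequality completes the proof of Proposition 2. ∎
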